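# A short complexity proof for a predictor-corrector interior-point algorithm for sufficient linear complementarity problems based on AET functions

Claude

*Autonomous unpublished manuscript*

## Highlights

- One lemma on Newton steps handles both the corrector and the predictor.
- One $\ell_1$-estimate controls feasibility, proximity and the duality gap.
- Two requirements in the definition of the function class are not needed.

## Abstract

Illés, Rigó and Török analysed a predictor-corrector (PC) interior-point algorithm (IPA) for $P_*(\kappa)$-linear complementarity problems (LCPs). Its directions come from an algebraically equivalent transformation (AET) function with bounded proportional growth rate. For a fixed such function, a strictly feasible starting point near the central path, and an update parameter $\theta$ of the largest admissible order, it takes $\mathcal O((1+\kappa)\sqrt n\,(1+\log(n\mu^0/\epsilon)))$ iterations to reduce the duality gap from $n\mu^0$ to $\epsilon$. We give a short, self-contained proof of their theorem, with an explicit iteration bound for every admissible $\theta$. The proof uses neither the lower growth bound nor the limit condition of the function class. It also allows proximity and update parameters eight times as large.

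*MSC:* 90C51, 90C33

*Keywords:* Sufficient linear complementarity problems; Predictor-corrector interior-point algorithm; Algebraically equivalent transformations; Iteration complexity

## 1. Introduction

Linear complementarity problems (LCPs) include the optimality conditions of linear and convex quadratic programming, see [1]. The general problem is NP-complete [2], so the analysis of interior-point algorithms (IPAs) requires an assumption on the matrix. The usual one is the $P_*(\kappa)$-property of Kojima et al. [3]. By a theorem of Väliaho [4], a matrix has this property for some $\kappa\ge0$ exactly when it is sufficient.

Mizuno, Todd and Ye [5] analysed a predictor-corrector (PC) IPA for linear programming that alternates between two nested neighbourhoods of the central path. Miao [6] extended it to $P_*(\kappa)$-LCPs. Darvay [7] obtained further search directions by applying a function $\varphi$ to the centering equation before linearizing it. This is the algebraically equivalent transformation (AET) technique. PC IPAs for particular functions $\varphi$ were studied in [8–10]. Illés, Rigó and Török treated whole classes of functions, first for short-step IPAs [11] and then for PC IPAs [12].

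Two recent papers deal with related algorithms. Lee and Yun [13] analyse an infeasible IPA based on the class of [11]. Ma, Végh and Vladu [14] give a simple analysis of a method with a different Newton step, and they also improve the dependence of the complexity on $\kappa$.

Our aim is to simplify the proof of the main result of [12], its Theorem 4.6. The only proof we know is the original one. It consists of twelve lemmas, three of them quoted from [11], and it takes further estimates from [9,10]. The proof below consists of one lemma on Newton steps, two applications of it, and an induction. It quotes no results. Three choices account for the saving.

1. The corrected point is never measured by the $\varphi$-dependent proximity measure. In [12], bounds on this point are recovered from that measure, which requires a lower growth bound on $\varphi$ and several auxiliary functions.
2. Errors are measured in the $\ell_1$-norm. One inequality then bounds the smallest complementarity product, the proximity measure and the duality gap.
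3. Strict feasibility follows from the signs of a sum and a product, so points inside a step need not be examined.

The ingredients have known sources. Viewing different directions as Newton steps towards different targets is the idea of Jansen et al. [15], and the two nested neighbourhoods come from [5,6]. The product estimate (9) below is standard, see [3,16], and we include its proof. The use of the AET inequalities to bound the corrector error follows [11,12]. In particular, Euclidean versions of our two error estimates occur inside the proof of [12, Lemma 3.7]. Our contribution is to show that their $\ell_1$-versions, derived from one lemma, suffice for the whole theorem.

Section 2 recalls the problem and the function class. Section 3 states the algorithm and analyses its two steps. The complexity bound and two examples follow in Section 4, and Section 5 concludes.

## 2. Algebraically equivalent transformations for predictor-corrector interior-point algorithms

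Products, quotients, square roots and functions of vectors are taken componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm.

### 2.1. $P_*(\kappa)$-linear complementarity problems

Given $M\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the LCP asks for $x,s\in\mathbb R^n$ with

$$-Mx+s=b,\qquad x,s\ge0,\qquad xs=0.$$

The set of strictly feasible points is $\mathcal F^+=\{(x,s): -Mx+s=b,\ x,s>0\}$.

**Definition 2.1** (Kojima et al. [3])**.** Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$-matrix if every $y\in\mathbb R^n$ satisfies

$$(1+4\kappa)\sum_{i:\,y_i(My)_i>0}y_i(My)_i+\sum_{i:\,y_i(My)_i<0}y_i(My)_i\ge0 .$$

From now on, $M$ is a $P_*(\kappa)$-matrix and $\kappa$ is known. The *Newton system* at $(x,s)\in\mathcal F^+$ with right-hand side $a\in\mathbb R^n$ is

$$-M\Delta x+\Delta s=0,\qquad s\,\Delta x+x\,\Delta s=a. \tag{1}$$

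### 2.2. AET functions with bounded proportional growth rate

Let $0\le\xi\le\frac12$, and let $\varphi:(\xi^2,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$. Put

$$f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)},\qquad t>\xi .$$

For $\mu>0$ let $v=\sqrt{xs/\mu}$. If $v>\xi e$, then linearizing the transformed centering equation $\varphi(xs/\mu)=\varphi(e)$ gives system (1) with $a=\mu vf(v)$.

**Definition 2.2** (Illés et al. [12])**.** The function $\varphi$ has *bounded proportional growth rate* if there are constants $c_0\ge\frac14$ and $c_1,c_2,c>0$ such that

- **AETa.** $c_0|1-t|\le|f(t)|\le2c_1|1-t^2|$ for all $t>\xi$;
- **AETb.** $-\frac{c_2}{4}f(t)^2\le1-t^2-tf(t)\le\frac14f(t)^2$ for all $t>\xi$;
- **AETc.** $\lim_{t\to\infty}f(t)/t=-c$.

These are the conditions of [12, Definition 2.3], with the first divided by $t\varphi'(t^2)$ and the second by $4t^2\varphi'(t^2)^2$. As in [12], let $c_3=\max\{1,c_2\}$, $c_4=\max\{1,c\}$ and $c_5=\max\{\frac14,c_1\}$.

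The analysis uses only two immediate consequences of the definition. With $c_3\ge1$, for all $t>\xi$,

$$|f(t)|\le2c_1|1-t^2|, \tag{2}$$

$$|t^2+tf(t)-1|\le\frac{c_3}{4}f(t)^2. \tag{3}$$

By the definition of the derivative and the continuity of $\varphi'$, we have $f(t)/(1-t^2)\to1$ as $t\to1$. Hence (2) forces $c_1\ge\frac12$, and so $c_5=c_1$.

## 3. The predictor-corrector interior-point algorithm

The proximity measure and the neighbourhood of the central path are

$$\delta(x,s;\mu)=\tfrac12\|f(v)\|,\qquad \mathcal N(\tau,\mu)=\{(x,s)\in\mathcal F^+: v>\xi e,\ \delta(x,s;\mu)\le\tau\}.$$

The following is Algorithm 3.1 of [12], written in unscaled variables.

> **Algorithm 3.1.** PC IPA for $P_*(\kappa)$-LCPs.
>
> **Input:** the function $\varphi$; numbers $c,\epsilon,\tau,\theta>0$ with $c\theta<1$; a point $(x^0,s^0)\in\mathcal N(\tau,\mu^0)$, where $\mu^0=(x^0)^Ts^0/n$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $x^Ts>\epsilon$, do the following.
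>
> 1. *Corrector.* Solve (1) at $(x,s)$ with $a=\mu vf(v)$. Set $(x^c,s^c):=(x,s)+(\Delta x,\Delta s)$.
> 2. *Predictor.* Solve (1) at $(x^c,s^c)$ with $a=-c\,x^cs^c$. Set $(x^p,s^p):=(x^c,s^c)+\theta(\Delta x,\Delta s)$.
> 3. *Update.* Set $\mu^p:=(1-c\theta)\mu$ and $(x,s,\mu):=(x^p,s^p,\mu^p)$.

Let $(x^k,s^k,\mu^k)$ be the values after $k$ iterations, so that $\mu^k=(1-c\theta)^k\mu^0$. The algorithm is *well defined* if every Newton system it meets has a unique solution, every point it generates lies in $\mathcal F^+$, and every iterate $(x^k,s^k)$ lies in $\mathcal N(\tau,\mu^k)$. We assume $\epsilon<n\mu^0$, since otherwise no iteration is performed.

### 3.1. Analysis of one iteration

Put

$$K=c_3+2+4\kappa,\qquad \eta=K\tau^2 .$$

In this subsection we assume (2), (3) and

$$0<\tau\le\frac1{2c_1K},\qquad 0<c\theta\le\frac{\tau}{\sqrt n}. \tag{4}$$

Since $2c_1\ge1$ and $K\ge3$, it follows that

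$$\eta\le2c_1\eta\le\tau\le\tfrac13\qquad\text{and}\qquad c\theta\le\tfrac13. \tag{5}$$

We will show that an iteration started in $\mathcal N(\tau,\mu)$ produces strictly feasible points with

$$\|x^cs^c-\mu e\|_1\le\eta\mu, \tag{6}$$

$$\|x^ps^p-\mu^pe\|_1\le2\eta\mu^p. \tag{7}$$

#### 3.1.1. Technical lemma

A full step of system (1) aims at the vector of products $xs+a$. The next lemma bounds the error after the step by the error of this target plus a quadratic term. It does not involve $\varphi$.

**Lemma 3.1.** *Let $(x,s)\in\mathcal F^+$, $a\in\mathbb R^n$ and $\bar\mu>0$. Then (1) has a unique solution, and $(x',s')=(x+\Delta x,s+\Delta s)$ satisfies*

$$\|x's'-\bar\mu e\|_1\le E:=\|xs+a-\bar\mu e\|_1+\Big(\frac12+\kappa\Big)\Big\|\frac a{\sqrt{xs}}\Big\|^2. \tag{8}$$

*If $E<\bar\mu$, then $(x',s')\in\mathcal F^+$.*

**Proof.** Take any solution of (1), and let $\Pi$ be the sum of the positive entries of $\Delta x\Delta s$. Since $\Delta s=M\Delta x$, the absolute values of the negative entries sum to at most $(1+4\kappa)\Pi$. Moreover, $4x_is_i\Delta x_i\Delta s_i\le(s_i\Delta x_i+x_i\Delta s_i)^2=a_i^2$ for each $i$. Therefore

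$$\|\Delta x\Delta s\|_1\le(2+4\kappa)\Pi\le\Big(\frac12+\kappa\Big)\Big\|\frac a{\sqrt{xs}}\Big\|^2. \tag{9}$$

If $a=0$, the numbers $s_i\Delta x_i$ and $x_i\Delta s_i$ have sum zero and, by (9), product zero, so both vanish. Thus the square system (1) is nonsingular. Inequality (8) follows from (9) and the identity $x's'=xs+a+\Delta x\Delta s$.

Now let $E<\bar\mu$. Both $x's'$ and $xs+a$ are within $\ell_1$-distance $E$ of $\bar\mu e$, so both are positive vectors. Hence the numbers $s_ix_i'$ and $x_is_i'$ have a positive product and the positive sum $x_is_i+(x_is_i+a_i)$. This gives $x',s'>0$. Finally, $-Mx'+s'=b$ by (1). □

#### 3.1.2. Corrector step

For the corrector, inequality (3) says that the target is $\mu e$ up to a second-order error.

**Lemma 3.2.** *If $(x,s)\in\mathcal N(\tau,\mu)$, then $(x^c,s^c)\in\mathcal F^+$ and (6) holds.*

**Proof.** Apply Lemma 3.1 with $a=\mu vf(v)$ and $\bar\mu=\mu$. Write $\delta=\delta(x,s;\mu)$, so that $\|f(v)\|^2=4\delta^2$. By $xs=\mu v^2$, (3) and (5),

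$$E=\mu\|v^2+vf(v)-e\|_1+\Big(\frac12+\kappa\Big)\mu\|f(v)\|^2\le(c_3+2+4\kappa)\delta^2\mu\le\eta\mu<\mu.\qquad\square$$

#### 3.1.3. Predictor step

By linearity, the damped predictor step is the full step with right-hand side $-c\theta x^cs^c$. Its target is $(1-c\theta)x^cs^c$.

**Lemma 3.3.** *If $(x^c,s^c)\in\mathcal F^+$ satisfies (6), then $(x^p,s^p)\in\mathcal F^+$ and (7) holds.*

**Proof.** By (6) and (5), we have $(x^c)^Ts^c\le(n+\eta)\mu\le2n\mu\le4n\mu^p$. Apply Lemma 3.1 at $(x^c,s^c)$ with $a=-c\theta x^cs^c$ and $\bar\mu=\mu^p$. Using (6), (4) and $\frac12+\kappa\le\frac K4$, we get

$$
\begin{aligned}
E&=(1-c\theta)\|x^cs^c-\mu e\|_1+\Big(\frac12+\kappa\Big)(c\theta)^2(x^c)^Ts^c\\
&\le\eta\mu^p+\frac K4\cdot\frac{\tau^2}{n}\cdot4n\mu^p=2\eta\mu^p<\mu^p.\qquad\square
\end{aligned}
$$

## 4. Complexity bound

It remains to read off the proximity and the duality gap from (7).

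**Theorem 4.1.** *Let $M$ be a $P_*(\kappa)$-matrix and $0\le\xi\le\frac12$. Let $\varphi:(\xi^2,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$, and suppose that (2) and (3) hold with $c_3\ge1$. Let $c>0$, and let $\tau,\theta$ satisfy (4). Then Algorithm 3.1, started in $\mathcal N(\tau,\mu^0)$, is well defined. It returns $(x,s)\in\mathcal F^+$ with $x^Ts\le\epsilon$ after at most*

$$\left\lceil\frac1{c\theta}\log\frac{(n+2\eta)\mu^0}{\epsilon}\right\rceil \tag{10}$$

*iterations, where $\eta=K\tau^2\le\frac13$.*

**Proof.** Suppose that an iteration starts at $(x,s)\in\mathcal N(\tau,\mu)$. By Lemmas 3.1–3.3, both steps are uniquely determined and end in $\mathcal F^+$. Moreover, $v^p=\sqrt{x^ps^p/\mu^p}$ satisfies

$$\|(v^p)^2-e\|_1\le2\eta\le\tfrac23 .$$

Hence $(v_i^p)^2\ge\frac13>\xi^2$ for all $i$. Now (2) and (5) give

$$\delta(x^p,s^p;\mu^p)\le c_1\|(v^p)^2-e\|\le c_1\|(v^p)^2-e\|_1\le2c_1\eta\le\tau .$$

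Thus $(x^p,s^p)\in\mathcal N(\tau,\mu^p)$, and the algorithm is well defined by induction.

By (7) for $k\ge1$, and by the choice of $\mu^0$ for $k=0$,

$$\big|(x^k)^Ts^k-n\mu^k\big|\le2\eta\mu^k. \tag{11}$$

So $(x^k)^Ts^k\le(n+2\eta)\mu^0\exp(-c\theta k)$, which is at most $\epsilon$ once $k$ reaches (10). □

The theorem of Illés, Rigó and Török is a special case.

**Corollary 4.2** ([12, Theorem 4.6])**.** *Let $M$ be a $P_*(\kappa)$-matrix and let $\varphi$ satisfy Definition 2.2. Let $r\ge2$, $q\ge r/2$ and*

$$\tau=\frac{\sqrt{1-\xi^2}}{8rc_5(c_3+2+4\kappa)},\qquad 0<\theta\le\bar\theta:=\frac{\sqrt{1-\xi^2}}{16qc_5c_4(c_3+2+4\kappa)\sqrt n}.$$

*Then Algorithm 3.1, started in $\mathcal N(\tau,\mu^0)$, is well defined. It returns $(x,s)\in\mathcal F^+$ with $x^Ts\le\epsilon$ after at most*

$$\left\lceil\frac1{c\theta}\log\frac{(37+c_2)n\mu^0}{36\epsilon}\right\rceil \tag{12}$$

*iterations. For fixed $\varphi$ and $q$, and for $\theta=\bar\theta$ or more generally $\bar\theta/\theta=\mathcal O(1)$, this number is*

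$$\mathcal O\left((c_3+2+4\kappa)\sqrt n\,\log\frac{(37+c_2)n\mu^0}{36\epsilon}\right). \tag{13}$$

**Proof.** Since $c_5=c_1$, $r\ge2$, $r\le2q$ and $c\le c_4$, we have

$$\tau\le\frac1{16c_1K},\qquad c\theta\le c_4\bar\theta=\frac r{2q}\cdot\frac\tau{\sqrt n}\le\frac\tau{\sqrt n}.$$

So (4) holds and Theorem 4.1 applies. Also $\tau\le1/(8K)$, whence $2\eta\le1/(32K)\le1/96$ and $n+2\eta<37n/36$. Thus (10) is at most (12). Finally, (13) follows from

$$\frac1{c\theta}=\frac{\bar\theta}{\theta}\cdot\frac{16qc_4c_5}{c\sqrt{1-\xi^2}}\cdot K\sqrt n.\qquad\square$$

**Remark 4.3.** The dependence of (13) on the size of $\theta$ is left implicit in [12]. There (13) is deduced from the explicit count in Lemma 4.5, which is (12) plus one. This dependence cannot be removed. If the algorithm stops after $k$ iterations, then (11) gives $\frac n3(1-c\theta)^k\mu^0\le\epsilon$. Since $-\log(1-c\theta)\le\frac32c\theta$ for $c\theta\le\frac13$, we obtain

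$$k\ge\frac{2}{3c\theta}\log\frac{n\mu^0}{3\epsilon}.$$

For $\epsilon<n\mu^0/3$, the right-hand side tends to infinity as $\theta\to0$.

Two examples show what Theorem 4.1 adds to the corollary.

**Example 4.1.** For $\varphi(t)=\sqrt t$ and $\xi=0$ we have $f(t)=2(1-t)$ and $t^2+tf(t)-1=-f(t)^2/4$. We may take $c_1=c_3=1$ and $c=2$. Theorem 4.1 allows

$$\tau=\frac1{2(3+4\kappa)},\qquad\theta=\frac1{4(3+4\kappa)\sqrt n}.$$

These are eight times the largest values in [12, Example 4.1]. They remain smaller than the values in Kheirfam's analysis [8] of this particular function.

**Example 4.2.** For $\varphi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$ and $\xi=0$ we have $f(t)=1-t^2$. Condition AETc fails, and the function is excluded in [12]. However, $t^2+tf(t)-1=-f(t)^2/(1+t)$, so (2) and (3) hold with $c_1=\frac12$ and $c_3=4$. Here $\varphi$ does not determine $c$, and we choose $c=1$, which gives the usual affine-scaling predictor. Theorem 4.1 then applies with $\tau=1/(6+4\kappa)$ and $\theta=\tau/\sqrt n$.

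## 5. Conclusions and further research

We derived the complexity theorem of [12] by applying one $\ell_1$-estimate twice. The corrector leaves a relative centrality error of at most $\eta$, and the predictor adds at most $\eta$. An error of $2\eta$ keeps the iterate in the neighbourhood and also bounds the duality gap from both sides. Only inequalities (2) and (3) were needed: the constant $c_0$ plays no role, and condition AETc only fixes the scale of the predictor direction.

Our bound, like that of [12], is linear in $\kappa$. It would be of interest to know whether the weighted norms of [14] can reduce this dependence for PC IPAs with AET directions.

## References

[1] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[2] S.J. Chung, NP-completeness of the linear complementarity problem, J. Optim. Theory Appl. 60 (3) (1989) 393–399.

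[3] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[4] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[5] S. Mizuno, M.J. Todd, Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993) 964–981.

[6] J. Miao, A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, Math. Program. 69 (1995) 355–368.

[7] Z. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (1) (2003) 51–92.

[8] B. Kheirfam, A predictor-corrector interior-point algorithm for $P_*(\kappa)$-horizontal linear complementarity problem, Numer. Algorithms 66 (2) (2014) 349–361.

[9] Z. Darvay, T. Illés, J. Povh, P.R. Rigó, Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction, SIAM J. Optim. 30 (3) (2020) 2628–2658.

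[10] T. Illés, P.R. Rigó, R. Török, New predictor-corrector interior-point algorithm with AET function having inflection point, Commun. Optim. Theory 11 (2024) 1–21.

[11] T. Illés, P.R. Rigó, R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations, J. Optim. Theory Appl. 202 (1) (2024) 27–49.

[12] T. Illés, P.R. Rigó, R. Török, Predictor-corrector interior-point algorithm for sufficient linear complementarity problems based on AET functions with bounded proportional growth rate, EURO J. Comput. Optim. 14 (2026) 100133.

[13] J. Lee, S. Yun, Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, arXiv:2612.43763.

[14] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

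[15] B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Ann. Oper. Res. 62 (1996) 197–231.

[16] T. Illés, M. Nagy, T. Terlaky, Polynomial interior point algorithms for general linear complementarity problems, Algorithmic Oper. Res. 5 (1) (2010) 1–12.
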